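# VARIANCE ESTIMATION IN AUTOREGRESSIONS WITH PROPORTIONALLY MANY LAGS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the least squares fit of an autoregression of order $p$ to $n$ observations when $p/n$ need not tend to zero. The series is causal and invertible, with geometrically decaying coefficients and i.i.d. errors having all moments. We assume $p/\log n\to\infty$ and $\limsup p/n<1/2$; beyond $p=n/2$ the fit is not unique. We show that the estimates of any fixed number of leading coefficients are $\sqrt n$-consistent and asymptotically normal about their true values. Their dispersion matrix is the classical one multiplied by a factor depending only on $n$ and $p$. This factor is bounded, tends to one if and only if $p/n\to0$, and is consistently estimated by fitting the same autoregression to random weights.

*Key words and phrases:* Dimension asymptotics, long autoregression, random Toeplitz matrix, random weights, variance estimation.

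## 1. Introduction

Chatterjee and Bose (2000) used random weights to estimate the dispersion of the least squares estimate when the number $p$ of regressors satisfies $p^2/n\to0$. Their random regressors may depend on earlier errors, and they attribute the restriction on $p$ to the bias of least squares. The leading example of such dependence, and the one they simulate, is the autoregression. How many lags can be fitted before the coefficients cease to be normal about their true values, and how should their variance then be estimated? We show that the order may be any fraction of $n$ below one half.

The data are $y_1,\ldots,y_n$, taken from the stationary solution of

$$y_t=\sum_{j\ge1}\phi_jy_{t-j}+e_t. \tag{1.1}$$

Write $\alpha(z)=\sum_{j\ge0}\alpha_jz^j=1-\sum_{j\ge1}\phi_jz^j$ and $\mathbf x_t=(y_{t-1},\ldots,y_{t-p})^T$. Let $\hat\phi_1,\ldots,\hat\phi_p$ be the least squares coefficients of $y_t$ on $\mathbf x_t$ over $t=p+1,\ldots,n$. They are set to zero if the design is singular. Our conditions are

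$$\alpha \text{ is analytic and has no zero in a neighbourhood of } \{|z|\le1\}, \tag{1.2}$$

$$e_t \text{ are i.i.d.},\quad Ee_t=0,\quad Ee_t^2>0,\quad E|e_t|^q<\infty \text{ for all } q, \tag{1.3}$$

$$p/\log n\to\infty,\qquad p\le\kappa n \text{ for a constant } \kappa<1/2. \tag{1.4}$$

Neither $\alpha$ nor the error law depends on $n$. Every causal invertible ARMA model satisfies (1.2). The bound $1/2$ in (1.4) cannot be raised, since there are only $n-p$ equations.

The classical theory is due to Berk (1974), who obtained normal limits when $p^3/n\to0$; see also Lewis and Reinsel (1985). Resampling for long autoregressions is treated in Bühlmann (1997) and Gonçalves and Kilian (2007), with $p$ at most a small power of $n$. These authors allow weaker moment and decay conditions than ours. However, all the limit theorems known to us for these coefficients require $p/n\to0$.

Work on proportional dimension gives reasons to expect failure. El Karoui and Purdom (2018) show that the paired bootstrap gives the wrong variance even with independent rows. Mikusheva and Sølvsten (2024) show that least squares can be inconsistent when exogenous regressors receive a single period of feedback from the errors. In (1.1) the whole design is made of past errors. It is a Toeplitz matrix, whose spectrum differs from that of a matrix with independent rows (Bryc, Dembo and Jiang (2006), Basak, Bose and Sen (2014)). Moreover, the smallest eigenvalue of $n^{-1}\sum\mathbf x_t\mathbf x_t^T$ tends to zero for Gaussian white noise when $p/n$ has a positive limit (Onatski and Kargin (2024)). The usual eigenvalue assumption is therefore false here.

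We work in the frequency domain, where a random Toeplitz matrix is a random diagonal matrix between two projections, as in Sen and Virág (2013). We show that near singularity is confined to rare, short bands of frequencies. We then show that the columns of the inverse are spread evenly over frequency. This second step combines the weights of Combes and Thomas (1973) with a self-improving moment bound of the kind used in stochastic homogenisation (Gloria and Otto (2011)). We also use displacement rank (Kailath, Kung and Morf (1979)) and Lindeberg replacement for resolvents (Erdős, Yau and Yin (2012)). Normality comes from a second order Poincaré inequality, which Lei, Bickel and El Karoui (2018) applied to regression with a fixed design.

## 2. The Resampling Scheme

Let $W_1,\ldots,W_n$ be centred random weights, independent of the data, drawn from any fixed law satisfying (1.3). Normal weights and random signs are two choices. We do not attach the weights to the data pairs. Instead we fit the autoregression of order $p$ to the series $W_1,\ldots,W_n$ itself, and keep the first coefficient.

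Let $\theta^*_1,\ldots,\theta^*_B$ be the results of $B$ independent repetitions, and put

$$\hat\nu=\frac nB\sum_{b=1}^B\min(\theta_b^{*2},1).$$

The truncation protects against nearly singular resamples. Fix $d\ge1$. Let $\mathbf L$ be the $d\times d$ lower triangular matrix with entries $\alpha_{i-j}$, $i\ge j$, and let $\hat{\mathbf L}$ be obtained by substituting $\hat\phi$ for $\phi$. The estimate of the dispersion of $(\hat\phi_1,\ldots,\hat\phi_d)$ is

$$\mathrm V_{\rm R}=n^{-1}\hat\nu\,\hat{\mathbf L}\hat{\mathbf L}^T.$$

## 3. Main Results

Let $\hat\theta_1,\ldots,\hat\theta_p$ be the coefficients of the autoregression of order $p$ fitted to the unobserved errors $e_1,\ldots,e_n$. The first result represents the estimation error in terms of these.

**Theorem 3.1.** *Assume* (1.2)-(1.4). *For all $\epsilon,K>0$, the following hold with probability $1-O(n^{-K})$:*

$$\lambda_{\min}\Big(n^{-1}\sum_{t=p+1}^n\mathbf x_t\mathbf x_t^T\Big)\ge n^{-\epsilon},\qquad \max_{j\le p}|\hat\phi_j-\phi_j|\le n^{-1/2+\epsilon}, \tag{3.1}$$

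$$\max_{j\le p/2}\Big|\hat\phi_j-\phi_j-\sum_{i=1}^j\alpha_{j-i}\hat\theta_i\Big|\le n^{-1+\epsilon}. \tag{3.2}$$

Let $\nu_{n,p}$ be the value of $nE\min(\hat\theta_1^2,1)$ for normal errors. It depends only on $n$ and $p$. Put $\Delta_n=(\hat\phi_1-\phi_1,\ldots,\hat\phi_d-\phi_d)^T$.

**Theorem 3.2.** *Assume* (1.2)-(1.4). *For every fixed $d$,*

$$(n/\nu_{n,p})^{1/2}\Delta_n\Rightarrow N(0,\mathbf L\mathbf L^T). \tag{3.3}$$

*There are constants $c,C>0$, depending only on $\kappa$, such that*

$$1+cp/n-o(1)\le\nu_{n,p}\le C. \tag{3.4}$$

*If $p/n\to0$, then $\nu_{n,p}\to1$.*

The matrix $\mathbf L\mathbf L^T$ is the classical limiting dispersion. Under our conditions, the classical limit law therefore holds exactly when $p/n\to0$. Outside that range there is still no asymptotic bias, and only one scalar changes. This scalar involves neither the coefficients nor the error law.

**Theorem 3.3.** *Assume* (1.2)-(1.4), *fix $d$, and let $B\to\infty$ at any rate. Then $\hat\nu/\nu_{n,p}\to1$ in probability and $\mathrm V_{\rm R}^{-1/2}\Delta_n\Rightarrow N(0,\mathbf I)$.*

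We do not obtain a closed form for $\nu_{n,p}$, and Theorem 3.3 does not need one. We make no claim for conditionally heteroskedastic errors.

## 4. Proofs

By scale invariance take $Ee_t^2=1$. Throughout, $n$ is large and $c,C$ are positive constants not depending on $n$ or $p$. We write $\|F\|_q=(E|F|^q)^{1/q}$, and $\|\cdot\|$ for Euclidean and operator norms.

The notation $F\prec a_n$, or $F=O_\prec(a_n)$, means that $\|F\|_q\le C_{q,\epsilon}n^\epsilon a_n$ for all $q$ and $\epsilon>0$, uniformly in any indices. Such bounds are preserved by products and by maxima over $n^C$ indices. They imply $|F|\le n^\epsilon a_n$ with probability $1-O(n^{-K})$.

We use three facts about smooth functions of a standard normal vector $\mathbf e$ whose derivatives grow polynomially:

$$\|F-EF\|_q\le C_q\big\|\,\|\nabla F\|\,\big\|_q, \tag{4.1}$$

$$\mathrm{Cov}(F,F')=\int_0^1E\langle\nabla F(\mathbf e),\nabla F'(\mathbf e^\rho)\rangle\,d\rho, \tag{4.2}$$

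$$d_{TV}\big(F,N(EF,\mathrm{Var}F)\big)\le2\sqrt5\,\big\|\,\|\nabla F\|\,\big\|_4\,\big\|\,\|\nabla^2F\|\,\big\|_4/\mathrm{Var}F. \tag{4.3}$$

Here $\mathbf e^\rho=\rho\mathbf e+(1-\rho^2)^{1/2}\mathbf e'$, with $\mathbf e'$ an independent copy. For (4.1) see Pisier (1986), and for (4.3) see Chatterjee (2009). The identity (4.2) is Gaussian integration by parts.

**The frequency domain.** Index time and frequency by $\mathbb Z_n$. For real $k$, let $|k|$ be the distance to $n\mathbb Z$, and put $\langle k\rangle=1+|k|$ and $z_k=e^{2\pi ik/n}$. A vector $u\in\mathbb C^n$ has time coordinates $u_t$ and frequency coordinates $u(k)=n^{-1/2}\sum_tu_tz_k^t$. A function of frequency is identified with the corresponding diagonal matrix. In frequency coordinates, the projection $\Pi$ on an arc of $m$ time points satisfies

$$\Pi(k,k)=m/n,\qquad|\Pi(k,l)|\le1/(2|k-l|)\quad(k\ne l). \tag{4.4}$$

Let $\mathcal T=\{p+1,\ldots,n\}$, $\mathcal J=\{0,\ldots,p\}$ and $\zeta_k=n^{-1/2}\sum_{t=1}^ne_tz_k^t$. Then $\mathbf X=\Pi_{\mathcal T}\zeta\Pi_{\mathcal J}$ is the matrix $n^{-1/2}(e_{t-j})_{t\in\mathcal T,j\in\mathcal J}$. Put $\eta=n^{-10}$, $\mathbf G=\mathbf X^*\mathbf X+\eta\mathbf I$ and $\mathbf A=\mathbf G^{-1}$. The term $\eta$ is removed at the end.

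On $\mathbb C^n\oplus\mathbb C^n$ define

$$\mathbf P=\Pi_{\mathcal T}\oplus\Pi_{\mathcal J},\quad \mathbf H=\begin{pmatrix}-1&\zeta\\ \bar\zeta&\eta\end{pmatrix},\quad \mathbf R=\begin{pmatrix}\mathbf{XAX}^*-\Pi_{\mathcal T}&\mathbf{XA}\\ \mathbf{AX}^*&\mathbf A\end{pmatrix},\quad\mathbf Q=\mathbf I-\mathbf{HR}.$$

Thus $\mathbf R$ is the inverse of $\mathbf{PHP}$ on the range of $\mathbf P$, extended by zero, and $\|\mathbf R\|\le2/\eta$. We write $\mathbf R(k,l)$ for its $2\times2$ blocks in frequency. Since $\mathbf{PQ}=0$ and $\mathbf{PR}=\mathbf R$, direct expansion gives the commutator identity

$$[\varphi,\mathbf R]=\mathbf Q^*[\varphi,\mathbf P]\mathbf R+\mathbf R[\varphi,\mathbf P]\mathbf Q \tag{4.5}$$

for every scalar function $\varphi$ of frequency.

A *profile* is a sequence $\tau_k=\tau_{-k}\in[0,1]$. Under a profile, $\zeta$ is centred complex Gaussian with

$$E\zeta_k\bar\zeta_l=1\{k=l\},\qquad E\zeta_k\zeta_l=\tau_k1\{k=-l\}.$$

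Real normal errors correspond to $\tau\equiv1$. For $\tau\equiv0$ the $\zeta_k$ are i.i.d. standard complex normal. The model is then invariant under translation in frequency, because such translations commute with $\mathbf P$.

Let $\partial_k$ stand for either $\partial/\partial\zeta_k$ or $\partial/\partial\bar\zeta_k$, with a sum over the choices understood in bounds. If $\tau_k$ is multiplied by $\lambda\in[0,1]$ on a symmetric set $\mathcal F$, Gaussian interpolation gives

$$\Big|\frac d{d\lambda}E_\lambda F\Big|\le\sum_{k\in\mathcal F}E_\lambda|\partial_k\partial_{-k}F|. \tag{4.6}$$

This also holds conditionally on $(\zeta_k)_{k\notin\mathcal F}$. Lemmas 4.1-4.4 hold uniformly over profiles.

Put $\beta=(1-2\kappa)/4$, $\mathcal J'=\{0,\ldots,p+\lfloor\beta n\rfloor\}$ and $\mathcal T'=\{p+1+\lfloor\beta n\rfloor,\ldots,n\}$. Then $|\mathcal T'|-|\mathcal J'|\ge\beta n$. For a positive integer $j$ let $s=s(j)=\lceil5/\beta\rceil j$.

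**Lemma 4.1.** *Fix $\epsilon_1>0$, and let $I$ be an arc of $2s+1$ frequencies disjoint from $-I$. Outside an event determined by $(\zeta_l)_{l\in I}$, of probability at most $Ce^{-cj^2}$, we have $\|\Pi_{\mathcal T'}1_I\zeta w\|>e^{-j}$ for every $w$ supported in time on $\mathcal J'$ such that*

$$\max_{l\in I}|w(l)|\le e^j,\qquad\|1_{I^c}w\|\le e^{-j},\qquad\#\{l\in I:|w(l)|>e^{-j/2}\}\ge\epsilon_1j. \tag{4.7}$$

**Proof of Lemma 4.1.** For a positive function $f$ of frequency and $\Pi$ as in (4.4), the determinant on the range of $\Pi$ satisfies

$$\det(\Pi f\Pi)\ge\prod_lf(l)^{m/n}. \tag{4.8}$$

To see this, sum the inequality $\log(u^*fu)\ge\sum_l|u(l)|^2\log f(l)$ over an orthonormal eigenbasis.

We may take $j$ large. Put $t=e^{-j}$. To each $w$ satisfying (4.7) assign an envelope $f$. On $I$, it is the least power of two that is at least $1+|w(l)|^2/t^2$. Off $I$, it equals one. There are at most $(Cj)^{2s+1}$ envelopes, and each has $\sum_l\log f(l)\ge\epsilon_1j^2$.

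The vectors with envelope $f$ lie in the ellipsoid $w^*f^{-1}w\le(2s+2)t^2$. The eigenvalues $\mu_i$ of $\Pi_{\mathcal J'}f^{-1}\Pi_{\mathcal J'}$ are at most one, and at most $2s+1$ of them differ from one. Put a grid of mesh $t$ on each of the corresponding complex coordinates. By (4.8), this divides the ellipsoid into at most

$$(Cs)^{2s+1}\prod_i\mu_i^{-1}\le(Cs)^{2s+1}\prod_lf(l)^{|\mathcal J'|/n}$$

pieces of diameter at most $C\sqrt s\,t$. In each piece choose a vector $w_0$ with envelope $f$, if there is one.

The $\zeta_l$, $l\in I$, are i.i.d. standard complex normal under every profile. Outside an event of probability $(2s+1)e^{-j^2}$ they are bounded by $j$. A violation of the lemma then gives $\|\Pi_{\mathcal T'}1_I\zeta w_0\|\le s^2t$ for some $w_0$. For a given $w_0$, the exponential Markov inequality and (4.8) bound the probability of this by

$$e\det\big(\mathbf I+\Pi_{\mathcal T'}1_I|w_0|^2\Pi_{\mathcal T'}/(s^4t^2)\big)^{-1}\le e(2s^4)^{2s+1}\prod_lf(l)^{-|\mathcal T'|/n}.$$

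The sum over pieces and envelopes is at most $\exp(Cj\log j-\beta\epsilon_1j^2)$. This completes the proof.

The next lemma takes the place of a lower bound on the smallest eigenvalue.

**Lemma 4.2.** *There are random variables $Y_k\ge1$ and $m_k\ge1$, with all moments uniformly bounded, and a constant $C_0$, such that $\|\mathbf H(k,k)\|\le Y_k$ and*

$$\|Y^{-1}\mathbf RY^{-1}\|\le1,\qquad\sum_{|l-k|\le D}Y_l^4\le C_0D\quad\text{for all }D\ge m_k. \tag{4.9}$$

**Proof of Lemma 4.2.** Below, $j_0\le j\le C\log n$, with $j_0$ a large constant. For real $x$ put $L=\lceil\beta n/j\rceil$ and

$$h_x(l)=\Big(L^{-1}\sum_{t=0}^{L-1}z_{l-x}^t\Big)^j.$$

This is a polynomial in $z_l$ of degree at most $\beta n$. It satisfies $h_x(x)=1$ and $|h_x(l)|\le\min\{1,s/(10|l-x|)\}^j$. Hence, for $|x-k|\le21s$,

$$3\sum_{|l-x|>s}(|l-x|/s)^{j/2}|h_x(l)|\langle l-k\rangle^3\le Cs^410^{-j}\le e^{-2j}. \tag{4.10}$$

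Fix $k$, and consider $u$ supported in time on $\mathcal J$ with

$$|u(k)|=1,\qquad|u(l)|\le3\langle l-k\rangle^2\text{ for all }l. \tag{4.11}$$

Extend $u(x)$ to real $x$ as a polynomial in $z_x$.

*Step 1: moving away from the frequencies $0$ and $n/2$.* Interpolation of $h_xu$ from the grid gives

$$|u(x)|\le\sum_l|h_x(l)||u(l)|. \tag{4.12}$$

This is also valid for $j=4$, and then yields $|u(x)|\le C\langle x-k\rangle^2$.

The logarithm of the modulus of a polynomial is bounded inside the unit disc by its Poisson integral. Applying this to our polynomial and its reversal shows that it is bounded by $C$ on $\{|z-z_k|\le1/n\}$. By Cauchy's estimate, its modulus at $(1-c/n)z_k$ is at least $1/2$ for a small $c$. The Poisson bound at that point gives

$$\int_{|x-k|\le n/2}\log^-|u(x)|\,\langle x-k\rangle^{-2}dx\le C,$$

where the integral is over one period.

Let $\mathcal E_j$ consist of the $x$ with $10s<|x-k|\le20s$ whose distance from both $0$ and $n/2$ is at least $3s$. It has measure at least $8s$. If $|u|<e^{-j/8}$ on $\mathcal E_j$, this set contributes a fixed positive amount to the integral. The sets $\mathcal E_j,\mathcal E_{2j},\ldots$ are disjoint. So there is a constant $i_0$ with the following property: for any $j'\ge j_0$ in our range, some $j\in\{j',2j',\ldots,2^{i_0}j'\}$ has a point $x\in\mathcal E_j$ with $|u(x)|\ge e^{-j/8}$.

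By (4.10) and (4.12) there is an integer $k'$ within $s$ of $x$ with $|u(k')|\ge e^{-j/4}$. The arc $I=\{l:|l-k'|\le s\}$ is disjoint from $-I$.

*Step 2: the vector $w=h_{k'}u$ satisfies* (4.7). It is supported on $\mathcal J'$, and the first two conditions follow from (4.10) and (4.11). Let $l_1,\ldots,l_r$ be the points of $I\setminus\{k'\}$ at which $|w|>e^{-j/2}$, and suppose $r\le\epsilon_1j$. Put

$$g(l)=\prod_{i\le r}\frac{z_l-z_{l_i}}{z_{k'}-z_{l_i}}.$$

Each factor has modulus at most $1+2|l-k'|/|l_i-k'|$. For a small constant $\epsilon_1$, therefore,

$$|g(l)|\le\frac{(6s)^r}{r!}\max(1,|l-k'|/s)^r\le e^{j/8}\max(1,|l-k'|/s)^{j/2}.$$

Since $gw$ has degree less than $n-1$, we have $\sum_lz_lg(l)w(l)=0$. Thus

$$e^{-j/4}\le|w(k')|\le e^{j/8}(2se^{-j/2}+e^{-2j}),$$

which is false for large $j$. This proves the third condition.

*Step 3: a local inequality.* Let $\Lambda_k^2=\sum_l\langle l-k\rangle^{-2}|\zeta_l|^2$. The choice of $\mathcal T'$ gives $\Pi_{\mathcal T'}\zeta w=\Pi_{\mathcal T'}h_{k'}\mathbf Xu$. If the conclusion of Lemma 4.1 holds for $I$, then (4.10) gives

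$$e^{-j}\le\|h_{k'}\mathbf Xu\|+\Lambda_ke^{-2j}.$$

Also $|h_{k'}(l)|\le Cs\langle l-k\rangle^{-1}$. If $e^j\ge2\Lambda_k$, it follows that

$$1\le e^{3j}\sum_l\langle l-k\rangle^{-2}|(\mathbf Xu)(l)|^2. \tag{4.13}$$

Let $\mathcal B_{k,j'}$ be the union of the exceptional events of Lemma 4.1 over all $j$ and $I$ that can arise from $k$ and $j'$ in Step 1. It has probability at most $Ce^{-cj'^2}$ and depends only on the $\zeta_l$ with $|l-k|\le Cj'$. With $b=3\cdot2^{i_0}$, $\bar j=\lceil10\log n\rceil$ and a large constant $C_1$, define

$$Z_l=1+|\zeta_l|^b+\sum_{j=j_0}^{\bar j}e^{bj}1(\mathcal B_{l,j}),\qquad Y_k^2=C_1\sum_l\langle k-l\rangle^{-2}Z_l.$$

We claim that every $u$ supported on $\mathcal J$ satisfies

$$|u(k)|^2\le\frac16\sum_l\frac{|u(l)|^2}{\langle k-l\rangle^4}+Y_k^2\sum_l\frac{|(\mathbf Xu)(l)|^2+\eta|u(l)|^2}{\langle k-l\rangle^2}. \tag{4.14}$$

If the first term does not suffice, a multiple of $u$ satisfies (4.11). Take the least $j'\in[j_0,\bar j]$ such that $e^{j'}\ge2\Lambda_k$ and $\mathcal B_{k,j'}$ does not occur. Minimality and Jensen's inequality give $e^{bj'}\le Y_k^2$, so (4.13) applies. If there is no such $j'$, then $Y_k^2\ge e^{b\bar j}\ge1/\eta$, and (4.14) is immediate.

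Divide (4.14) by $Y_k^2$ and sum over $k$. Since $Y_l^2\le\langle k-l\rangle^2Y_k^2$ and $\sum_k\langle k\rangle^{-2}\le3$, we obtain $\|Y^{-1}u\|^2\le6u^*\mathbf Gu$. Thus $\|Y^{-1}\mathbf A^{1/2}\|\le\sqrt6$, while $\|\mathbf{XA}^{1/2}\|\le1$. After multiplying $Y$ by a constant, we have the bounds on $\mathbf R$ and $\mathbf H$. All moments of $Y_k$ are bounded.

*Step 4: averages.* We have $Y_k^4\le C\sum_l\langle k-l\rangle^{-2}Z_l'$, where

$$Z_l'=1+|\zeta_l|^{2b}+\sum_je^{3bj}1(\mathcal B_{l,j}).$$

So the sum in (4.9) is at most $\sum_lc_lZ'_l$, for non-random $c_l\in[0,C]$ with $\sum c_l\le CD$. Its mean is at most $CD$.

For each $j$, the indicators $1(\mathcal B_{l,j})$ split into $Cj$ families of independent variables. The Marcinkiewicz-Zygmund inequality, summed over families and over $j$, gives $\|\sum_lc_l(Z_l'-EZ_l')\|_q\le C_q\sqrt D$. For large $C_0$ the sum therefore exceeds $C_0D/2$ with probability at most $C_qD^{-q/2}$. A union bound over dyadic $D$ gives $m_k$ and completes the proof.

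Note that (4.9) implies $\|Y^{-1}\mathbf Q^*Y^{-2}\|\le2$ and $\|\mathbf R(k,l)\|\le Y_kY_l$.

**Lemma 4.3.** *There is a constant $\gamma>0$ such that, for all $k,q$ and $\epsilon>0$ and every arc $I$,*

$$\Big\|\sum_l\langle k-l\rangle^{2\gamma}Y_l^{-2}\|\mathbf R(k,l)\|^2\Big\|_q\le C_q,\qquad\Big\|\sum_{l\in I}\|\mathbf R(l,-l)\|^2\Big\|_q\le C_{q,\epsilon}|I|^\epsilon. \tag{4.15}$$

**Proof of Lemma 4.3.** Let $a_l=\max(|l-k|,m_k)$, $\varphi(l)=a_l^\gamma$ and $\mathbf K=\varphi\mathbf P\varphi^{-1}-\mathbf P$. For $\gamma\le1/8$, (4.4) and the inequality $|a_l-a_{l'}|\le|l-l'|$ give

$$\|\mathbf K(l,l')\|\le C\gamma\max(a_l,a_{l'})^{-3/4}\min(a_l,a_{l'})^{-1/4}.$$

Group the frequencies into the sets $\{2^im_k\le a_l<2^{i+1}m_k\}$. By (4.9), the $(i,i')$ block of $Y^2\mathbf KY^2$ has Hilbert-Schmidt norm at most $C\gamma2^{-|i-i'|/4}$. Hence $\|Y^2\mathbf KY^2\|\le1/5$ for a small constant $\gamma$.

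Put $\mathbf R_\varphi=\varphi\mathbf R\varphi^{-1}$. By (4.5),

$$\mathbf R_\varphi=\mathbf R+\mathbf Q^*\mathbf K\mathbf R_\varphi+\mathbf{RK}(\mathbf I-\mathbf H\mathbf R_\varphi).$$

So $x=\|Y^{-1}\mathbf R_\varphi Y^{-1}\|$ satisfies $x\le1+2x/5+(1+x)/5$, that is, $x\le3$. Apply this to the two unit vectors at frequency $k$. Since $\mathbf R$ is Hermitian, the first sum in (4.15) is at most $Cm_k^{2\gamma}Y_k^2$.

For the second sum, split $I$ at $0$ and $n/2$. These two points contribute at most $Y_l^4$ each, so we may assume $I\cap(-I)=\emptyset$. Then $\mathbf R(l,-l)$ is a block of $[1_I,\mathbf R]$. By (4.4) and (4.5),

$$\|Y^{-1}[1_I,\mathbf R]Y^{-1}\|_{HS}^2\le C\sum_{l\in I,\,l'\notin I}Y_l^4Y_{l'}^4|l-l'|^{-2}.$$

The right side has $L^q$ norm at most $C_q\log(2|I|)$. The factor $\max_{l\in I}Y_l^2Y_{-l}^2$ has $L^q$ norm at most $C_{q,\epsilon}|I|^\epsilon$. This completes the proof.

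Call $U$ a *column* if it equals $\sqrt n\,\mathbf R\delta$ or $\sqrt n\,\mathbf Q^*\delta$, where $\delta$ is a time unit vector in either summand. The following is the main estimate.

**Lemma 4.4.** *Every column satisfies $\|U(k)\|_q\le C_q$ for all $k$ and $q$. Further, $\|\mathbf R(k,l)\|\prec\langle k-l\rangle^{-1}$.*

**Proof of Lemma 4.4.** If primes refer to another value of $\zeta$, both kinds of column satisfy

$$U-U'=-\mathbf R(\mathbf H-\mathbf H')U',\qquad\partial_lU=-\mathbf R(\partial_l\mathbf H)U. \tag{4.16}$$

Also $\|Y^{-1}U\|^2\le4\sum_lY_l^4$, so Hölder's inequality bounds $n^{-1}\sum_lE\|U(l)\|^{3/2}$. By translation invariance,

$$\|U(l)\|_{3/2}\le C\quad\text{for every }l,\text{ when }\tau\equiv0. \tag{4.17}$$

Take $q\ge8/\gamma$ and $q<q'<q(1+\gamma/4)$. Let $M$ be the supremum of $\|U(l)\|_{q'}$ over frequencies, columns and profiles. It is finite because $\eta>0$.

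Fix $k$ and $m\ge1$. Let $\mathcal N=\{l:\min(|l-k|,|l+k|)\le m\}$, with complement $\mathcal F$. Let $F_1$ be the function of $\zeta_{\mathcal N}$ obtained by averaging $U(k)$ over i.i.d. standard complex values of $\zeta_{\mathcal F}$. Put $F_2=U(k)-F_1$.

In the average defining $F_1$, obtain $U'$ by also replacing $\zeta_{\mathcal N}$ with fresh standard complex variables. By (4.16),

$$\|U(k)\|\le\|U'(k)\|+\sum_{l\in\mathcal N}Y_kY_l|\zeta_l-\zeta_l'|\,\|U'(l)\|.$$

Here $U'$ is independent of $\zeta_{\mathcal N}$ and satisfies (4.17). The conditional Hölder inequality with exponents $3$ and $3/2$ gives

$$\|F_1\|_K\le C_Km\quad\text{for every }K. \tag{4.18}$$

To bound $F_2$, first apply (4.1) conditionally on $\zeta_{\mathcal N}$. Then use (4.6) to reduce $\tau$ to zero on $\mathcal F$. By (4.16), $\|F_2\|_q$ is at most a constant times the supremum over profiles of the $L^q$ norm of

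$$\Big(\sum_{l\in\mathcal F}\|\mathbf R(k,l)\|^2\|U(l)\|^2\Big)^{1/2}+\sum_{l\in\mathcal F}\|\mathbf R(k,l)\|\,\|\mathbf R(l,-l)\|\,\|U(-l)\|.$$

Split $\mathcal F$ into dyadic shells $D\le|l-k|<2D$, with $D\ge m/2$. On a shell, $\max\|U(\pm l)\|$ has $L^{q'}$ norm at most $CD^{1/q'}M$. Every fixed $L^K$ norm of $\max Y_l$ is $O(D^\epsilon)$. By (4.15) and the Cauchy-Schwarz and Hölder inequalities, the shell contributes at most $CD^{-\gamma/2}M$. Hence

$$\|F_2\|_q\le Cm^{-\gamma/2}M. \tag{4.19}$$

For $x\ge1$ choose $m=\lceil\sqrt x\rceil$. Then (4.18) and (4.19) give

$$P[\|U(k)\|>x]\le C_Kx^{-K/2}+CM^qx^{-q(1+\gamma/4)}.$$

Take $K>2q'$ and integrate against $q'x^{q'-1}dx$. We get $M^{q'}\le C+CM^q$. Since $q<q'$, it follows that $M\le C$.

Finally let $\mathbf S$ be the time shift, which is multiplication by $z_k$. The commutator $[\mathbf S,\mathbf P]$ is a sum of four terms $\pm\delta'\delta^*$, one for each end of $\mathcal T$ and $\mathcal J$. By (4.5), $n(z_k-z_l)\mathbf R(k,l)$ is a sum of eight terms $\pm U(k)\tilde U(l)^*$, with $U,\tilde U$ columns. Since $n|z_k-z_l|\ge4|k-l|$ and $\|\mathbf R(k,k)\|\le Y_k^2$, this completes the proof.

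We now pass to general errors. Put $N(\mathbf M)=\max_{k,l}\langle k-l\rangle\|\mathbf M(k,l)\|$. Direct summation gives

$$N(\mathbf M\mathbf M')\le C(\log n)N(\mathbf M)N(\mathbf M'),\qquad\|\mathbf M\|\le C(\log n)N(\mathbf M). \tag{4.20}$$

For real errors,

$$\frac{\partial\mathbf H}{\partial e_t}=n^{-1/2}\mathbf D_t,\qquad\mathbf D_t=\begin{pmatrix}0&\mathbf S^t\\ \mathbf S^{-t}&0\end{pmatrix},\qquad N(\mathbf D_t)=1.$$

A *hybrid* is a vector of independent errors, each either standard normal or distributed as $e_1$.

**Lemma 4.5.** *Uniformly over hybrids, $N(\mathbf R)\prec1$.*

**Proof of Lemma 4.5.** Fix a small $\epsilon$ and an integer $q>10/\epsilon$. Let $F_a$ run through the $8n^2$ real and imaginary parts of the entries of $n^{-\epsilon}\langle k-l\rangle\mathbf R(k,l)$. Put $\Sigma=\sum_aF_a^{2q}$.

Where $\Sigma\le C$, we have $N(\mathbf R)\le Cn^\epsilon$ and $\sum_a|F_a|^{2q-3}\le Cn^\epsilon$. By (4.20), at such points

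$$|\partial^b\Sigma/\partial e_t^b|\le n^{-b/2+C\epsilon},\qquad b=1,2,3.$$

In particular, moving one coordinate by at most $n^\epsilon$ from such a point changes $\Sigma$ by $o(1)$.

Let $\pi_i$ be the supremum of $P[\Sigma>3i]$ over hybrids. Let $\chi$ increase smoothly from $0$ at $3i+1$ to $1$ at $3i+2$. For normal errors, Lemma 4.4 gives $E\chi(\Sigma)=O(n^{-K})$ for every $K$.

Replace the errors by normal ones, one at a time, expanding $\chi(\Sigma)$ to second order about $e_t=0$. When $|e_t|\le n^\epsilon$, the remainder is at most $n^{-3/2+C\epsilon}$ and vanishes unless $\Sigma>3i$. The event $|e_t|>n^\epsilon$ contributes $O(n^{-K})$ for every $K$. Hence

$$\pi_{i+1}\le O(n^{-K})+n^{-1/4}\pi_i.$$

After $\lceil4K\rceil$ steps we have $P[N(\mathbf R)>Cn^\epsilon]=O(n^{-K})$. Since always $N(\mathbf R)\le n^{12}$, this completes the proof.

If $N(\mathbf R)\le n^{1/10}$ and one error moves by at most $n^{1/10}$, the resolvent series shows that $N(\mathbf R)$ at most doubles. So Lemma 4.5 holds uniformly along the segments in the Taylor expansions below. From now on $\delta_j$ denotes the $j$th time unit vector of the second summand, so that $\mathbf A_{ij}=\delta_i^*\mathbf R\delta_j$.

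**Lemma 4.6.** *Let $V=\delta^*\mathbf M\delta'$, where $\delta,\delta'$ are time unit vectors and $\mathbf M$ is $\mathbf Q$ or $\mathbf R(\mathbf D_t\mathbf R)^b$ with $0\le b\le3$. Let $E_G$ denote expectation for real normal errors.*

(a) *Uniformly over hybrids, $V-E_GV\prec n^{-1/2}$ and $\|\nabla^2V\|\prec n^{-1}$.*

(b) *Suppose $\delta\ne\delta'$, and that both lie in the second summand if $\mathbf M$ contains $\mathbf D_t$. Then $E_GV\prec n^{-1}$.*

(c) *For normal errors and $\mathbf M=\mathbf R$, we have $E|V|\le C$ and $E\|\nabla V\|^2\le C/n$.*

**Proof of Lemma 4.6.** Under every profile and every hybrid, differentiation and (4.20) give

$$\partial_kV\prec n^{-1},\qquad\partial_k\partial_lV\prec n^{-1}\langle k-l\rangle^{-1}. \tag{4.21}$$

For hybrids it follows that $\|\nabla V\|\prec n^{-1/2}$ and $\|\nabla^2V\|\prec n^{-1}$. Also $\partial^iV/\partial e_{t'}^i\prec n^{-i/2}$ for every $t'$ and $i\le3$. Lindeberg replacement gives $EV-E_GV\prec n^{-1/2}$.

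Let $V^{(t')}$ be obtained by redrawing $e_{t'}$. For $q\ge2$,

$$\|V-EV\|_q\le C_q\Big\|\Big(\sum_{t'}|V-V^{(t')}|^2\Big)^{1/2}\Big\|_q$$

(Boucheron, Bousquet, Lugosi and Massart (2005)). By Taylor's formula and the gradient bound, the right side is $O_\prec(n^{-1/2})$. This proves (a).

For (b), by (4.6) and (4.21) it suffices to show $EV=0$ when $\tau\equiv0$. Let $\omega=z_1$. Two unitary maps preserve $\mathbf P$ and the law of $\mathbf H$ under conjugation. One multiplies time coordinate $j$ by $\omega^j$ in both summands. The other multiplies the first summand by a constant of modulus one. If $\mathbf M$ contains no $\mathbf D_t$, one of them multiplies $EV$ by a number different from one. Otherwise use their composition, with the constant $\omega^{-t}$. This fixes $\mathbf D_t$ and again multiplies $EV$ by a number different from one.

For (c), $|V|\le n^{-1}\sum_k\|U(k)\|$ and $|\partial_kV|\le n^{-1}\|U(k)\|\,\|\tilde U(k)\|$ for suitable columns. Lemma 4.4 completes the proof.

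Put $\mu=E_G\mathbf A_{00}$. Since $\mathbf A_{00}\ge1/\mathbf G_{00}$ and $E\mathbf G_{00}\le1$, we have $1\le\mu\le C$. Under (1.3) we have shown that

$$\|\mathbf A\|+\|\mathbf G\|\prec1,\qquad\mathbf A_{00}-\mu\prec n^{-1/2},\qquad\mathbf A_{ij}\prec n^{-1/2}\quad(i\ne j). \tag{4.22}$$

**Proof of Theorem 3.1.** Let $\ell=\lceil\log^2n\rceil$, and let $\psi$ be the Taylor polynomial of $1/\alpha$ of degree $\ell$. By (1.2), the coefficients $\psi_i$ of $\psi$ and $\tilde\alpha_i$ of $1/\psi$ are $O(e^{-ci})$. For every $K$, we have $\tilde\alpha_i-\alpha_i=O(n^{-K})$ and $y_t-\sum_{i\le\ell}\psi_ie_{t-i}\prec n^{-K}$.

Form $\mathbf X,\mathbf G,\mathbf A$ from $e_{1-\ell},\ldots,e_n$, with $p+\ell$ lags. The rows are again $t=p+1,\ldots,n$, and (4.22) applies with a slightly larger $\kappa$. Identify polynomials with their coefficient vectors. For $b$ of degree at most $p$, the matrices of the quadratic forms

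$$n^{-1}\sum_{t>p}\Big(\sum_jb_jy_{t-j}\Big)^2\qquad\text{and}\qquad(1+\ell/n)(b\psi)^T\mathbf G(b\psi)$$

differ by $O_\prec(n^{-10})$ in norm. Since $\|b\psi\|\ge c\|b\|$ and $\|\mathbf A\|\prec1$, the eigenvalue bound in (3.1) follows. With probability $1-O(n^{-K})$, the minimisers of the two forms subject to $b_0=1$ differ by at most $n^{-8}$. The first minimiser is $(1,-\hat\phi_1,\ldots,-\hat\phi_p)$.

For the second, $w=b\psi$ ranges over a subspace $\mathcal S\subset\mathbb R^{p+\ell+1}$. Let the columns of $\mathbf O$ be an orthonormal basis of $\mathcal S^\perp$. The minimiser is $w_j=\tilde{\mathbf A}_{0j}/\tilde{\mathbf A}_{00}$, where

$$\tilde{\mathbf A}=\mathbf A-\mathbf{AO}(\mathbf O^T\mathbf{AO})^{-1}\mathbf O^T\mathbf A.$$

Here $\|(\mathbf O^T\mathbf{AO})^{-1}\|\le\|\mathbf G\|\prec1$ and $1/\tilde{\mathbf A}_{00}\le\psi^T\mathbf G\psi\prec1$.

Let $f\in\mathcal S^\perp$ be a unit vector, extended by zeros. For $j\ge0$, the numbers $g_j=\sum_i\psi_if_{j+i}$ are bounded and vanish unless $p<j\le p+\ell$. Since $f_j=\sum_i\tilde\alpha_ig_{j+i}$, we get

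$$\sum_j|f_j|\le C\ell,\qquad|f_j|\le Ce^{-c(p-j)}\quad(j\le p).$$

By (4.22) and (1.4), $\|\mathbf O^T\mathbf A\delta_j\|\prec n^{-1/2}$ for $j\le p/2$. For all $j$ this norm is $O_\prec(1)$. Consequently

$$w_j\prec n^{-1/2}\quad(j\ge1),\qquad w_j=\mathbf A_{0j}/\mathbf A_{00}+O_\prec(n^{-1})\quad(j\le p/2).$$

Now $b_j=\tilde\alpha_j+\sum_{i=1}^j\tilde\alpha_{j-i}w_i$, which gives the rest of (3.1). The same argument with $\psi=1$, and the same $\mathbf A$, shows that $\hat\theta_i$ is within $n^{-1+\epsilon}$ of $-\mathbf A_{0i}/\mathbf A_{00}$ for all $i\le p/2$, with probability $1-O(n^{-K})$. This gives (3.2).

**Proof of Theorem 3.2.** We return to $n$ errors and $p$ lags. In the first three steps the errors are normal. Put

$$\bar\nu=n\mathrm{Var}(\mathbf A_{00})/(2\mu^2).$$

By (4.1) and Lemma 4.6(c), $\bar\nu\le C$.

*Step 1: the covariance is scalar.* Let $U_j=\sqrt n\,\mathbf R\delta_j$. Apply (4.5), with $\varphi=\mathbf S$, to $\delta_j$ for $0\le j<p$. The right side is a combination of columns whose coefficients are off-diagonal time entries of $\mathbf R$ and $\mathbf Q$. By Lemmas 4.4 and 4.6, for fixed $j$,

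$$U_j(k)=z_k^jU_0(k)+O_\prec(n^{-1/2}).$$

Write $U_0=(r,u)$ and $\omega_k=\overline{r(k)}u(k)$, so that $\omega_{-k}=\bar\omega_k$. We have $\partial\mathbf A_{0j}/\partial e_t=-n^{-3/2}U_0^*\mathbf D_tU_j$. Hence $g=\nabla\mathbf A_{00}$ is given by

$$g_t=-2n^{-3/2}\sum_kz_k^t\omega_k, \tag{4.23}$$

and Parseval's identity gives

$$\big\|\nabla\mathbf A_{0j}-\tfrac12(\mathbf S^j+\mathbf S^{-j})g\big\|\prec n^{-1}. \tag{4.24}$$

For a fixed integer $h\neq0$,

$$E\langle g(\mathbf e),\mathbf S^hg(\mathbf e^\rho)\rangle=4n^{-2}\sum_kz_k^hE\,\omega_k(\mathbf e)\overline{\omega_k(\mathbf e^\rho)}.$$

If both independent copies had profile zero, the last expectation would not depend on $k$, and the sum would vanish. Apply (4.6) to both copies. By (4.16) and Lemma 4.4, the change in the sum is

$$O_\prec\Big(\sum_{k,l}\frac1{\langle k-l\rangle}\Big\{\frac1{\langle2l\rangle}+\frac1{\langle k+l\rangle}\Big\}\Big)=O_\prec(1).$$

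Combining this with (4.2) and (4.24), for fixed $i,j\ge1$ we obtain

$$n\,\mathrm{Cov}(\mathbf A_{0i},\mathbf A_{0j})=\mu^2\bar\nu\,1\{i=j\}+o(1). \tag{4.25}$$

*Step 2: the lower bound.* Put $\varrho_t=-\frac n{2\mu}E\,\partial^2\mathbf A_{00}/\partial e_t^2$. Bessel's inequality for the orthonormal variables $(e_t^2-1)/\sqrt2$ gives $\bar\nu\ge n^{-1}\sum\varrho_t^2$. Integration by parts gives

$$\sum_tE\frac{\partial^2\mathbf A_{00}}{\partial e_t^2}=E\langle\mathbf e,g\rangle=-2E(\mathbf A-\eta\mathbf A^2)_{00}.$$

So $n^{-1}\sum\varrho_t=1+o(1)$, and

$$\bar\nu\ge1+n^{-1}\sum_t(\varrho_t-1)^2-o(1). \tag{4.26}$$

For $1\le t\le p$ put $w=\mathbf{PD}_tU_0$. Then $\partial^2\mathbf A_{00}/\partial e_t^2=2n^{-2}w^*\mathbf Rw$. The vector $w$ has at most $2t$ non-zero time coordinates. Each is $\sqrt n$ times an off-diagonal entry of $\mathbf R$. By Lemma 4.6(b,c) and (4.1), $E\|w\|^2\le Ct$.

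Projections on time arcs are bounded on $\ell^4$ of the frequency variable, uniformly in $n$ and the arc (the discrete M. Riesz theorem; Zygmund (1959), Chapter X). So Lemma 4.4 gives $\sum_kE\|w(k)\|^4\le Cn$. By (4.9) and Hölder's inequality with exponents $4,2,4$,

$$|\varrho_t|\le n^{-1}\sum_kEY_k^2\|w(k)\|^2\le C(t/n)^{1/2}.$$

Thus $|\varrho_t|\le1/2$ for $t\le\min(p,cn)$. Now (4.26) gives $\bar\nu\ge1+cp/n-o(1)$.

*Step 3: the case $p/n\to0$.* Let $u^0=\sqrt n\,\delta_0$, $r^0=\mathbf Xu^0$ and $\xi=(\mathbf G-\mathbf I)\delta_0$. Then $(r,u)-(r^0,u^0)=-\sqrt n\,\mathbf R(0,\xi)$.

Direct calculation gives $E\|\xi\|^2\le Cp/n$. Each $\xi(k)$ is a quadratic polynomial in normal variables, so $\|\xi(k)\|_4\le C\|\xi(k)\|_2$. Hence $E\|Y\xi\|^2\le Cp/n$. By (4.9),

$$n^{-1}\sum_kEY_k^{-2}\big(|r(k)-r^0(k)|^2+|u(k)-1|^2\big)\to0.$$

All these variables have bounded moments of every order. So $n^{-1}\sum_kE|\omega_k-\overline{r^0(k)}|^2\to0$ and $\mu=n^{-1}\sum_kEu(k)\to1$.

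The gradient of $-\mathbf G_{00}$ is (4.23) with $\overline{r^0(k)}$ in place of $\omega_k$. By (4.1), $n\mathrm{Var}(\mathbf A_{00}+\mathbf G_{00})\to0$. Since $n\mathrm{Var}(\mathbf G_{00})=2(n-p)/n$, we get $\bar\nu\to1$.

*Step 4: the limit law.* Put $T_j=-\sqrt n\,\mathbf A_{0j}/\mu$ and $T=(T_1,\ldots,T_d)$. For normal errors, Lemma 4.6 gives $ET_j\to0$, $\|\nabla T_j\|\prec1$ and $\|\nabla^2T_j\|\prec n^{-1/2}$. Apply (4.3) to linear combinations and use (4.25). This gives

$$\bar\nu^{-1/2}T\Rightarrow N(0,\mathbf I),\qquad ET_1^2=\bar\nu+o(1),\qquad ET_1^4\le C. \tag{4.27}$$

The last bound follows from (4.1), Lemma 4.4 and the derivative bound in the proof of Lemma 4.6(c).

For hybrids and $b=1,2,3$, Lemma 4.6(a,b) gives

$$\Big|\frac{\partial^bT_j}{\partial e_t^b}\Big|\le Cn^{(1-b)/2}\,|\delta_0^*\mathbf R(\mathbf D_t\mathbf R)^b\delta_j|\prec n^{-b/2}.$$

This persists as $e_t$ moves to zero, since the derivative of the last factor is $O_\prec(n^{-1/2})$. Let $\Psi$ be smooth with polynomially bounded derivatives. Lindeberg replacement changes $E\Psi(T)$ by $O_\prec(n^{-1/2})$. Hence (4.27) holds for all errors satisfying (1.3).

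Removing $\eta$ as before, $\hat\theta_j$ is within $n^{-8}$ of $-\mathbf A_{0j}/\mathbf A_{00}$ with probability $1-O(n^{-K})$. By (4.22),

$$\sqrt n\,\hat\theta_j=T_j+o_P(1),\qquad n\min(\hat\theta_1^2,1)=T_1^2+O_\prec(n^{-1/2}). \tag{4.28}$$

Thus $\nu_{n,p}=\bar\nu+o(1)$, which proves (3.4) and the assertion for $p/n\to0$. By (3.2), $\sqrt n\,\Delta_n=\mathbf LT+o_P(1)$. This proves (3.3).

**Proof of Theorem 3.3.** Apply (4.27) and (4.28) with the weights as errors. The variables $n\min(\theta_b^{*2},1)$ are independent, with mean $\nu_{n,p}+o(1)$ and bounded second moment. By Chebyshev's inequality and (3.4), $\hat\nu/\nu_{n,p}\to1$ in probability. By (3.1), $\hat{\mathbf L}\to\mathbf L$ in probability, and $\det\mathbf L=1$. The result follows from (3.3).
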